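\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{stmaryrd}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand\cM{{\mathcal M}}
\newcommand\cE{{\mathcal E}}
\newcommand\cN{{\mathcal N}}
\newcommand\R{{\mathbb R}}
\newcommand\bn{{\mathbf n}}
\newcommand{\CI}{\operatorname{CI}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ints}[1]{\llbracket #1\rrbracket}

\title{Inference post region selection\\ from the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inference post region selection asks for confidence intervals on the mean of a
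signal over a region that was chosen by looking at the data. Bontemps, Bachoc
and Neuvial calibrate such intervals by a limit theorem for the largest
standardized error over all long regions, which they deduce from Donsker's
theorem. In this paper, we give a short proof of their result, under the same
hypotheses, from the ordinary central limit theorem and Chebyshev's inequality.
It rests on the fact that a long region stays long when it is enlarged. Its two
ends can thus be pushed to a coarse grid, one after the other, by the
first-passage argument of Erd\H{o}s and Kac. No function space, tightness
criterion or coupling is involved. The same proof applies to rectangles in any
dimension.
\end{abstract}

MSC 60F05; 62E20, 62F25, 62J15.

\section{Introduction}

A confidence interval designed for a fixed target may lose its coverage when
the target is chosen from the data. One remedy, advocated in \cite{Berk13}, is
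to cover simultaneously all the targets that could have been chosen. Bontemps,
Bachoc and Neuvial \cite{BBN25} carry this out for the averages of a signal
over intervals, or rectangles, that fill at least a fixed fraction of the
domain. Their main theorem states that, for i.i.d.\ noise with finite variance,
the largest standardized estimation error converges in distribution to a
supremum of standardized Brownian increments.

The proof in \cite{BBN25} starts from Donsker's theorem \cite{Don51,Bil68}. It
relates the statistic to a functional of the partial-sum process, shows that
this functional is continuous in the path and in the minimal length, and ends
with a comparison of distribution functions. In higher dimensions a proof is
outlined on the basis of the invariance principle of \cite{Wic69}. These
deductions can be shortened by standard tools, such as Skorokhod's
representation theorem. The real difficulty, which is to pass from a bounded
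number of regions to all of them, then still lies inside the invariance
principle.

A related line of work, on scan statistics, also admits short intervals. The
tails of the noise then matter, and the limit theorems require more than a
finite variance, see for instance \cite{KW14,KM25}. Approximating all regions
by those of a coarser grid is a familiar device in that field \cite{Wal10}.

An older approach is that of Erd\H{o}s and Kac \cite{EK46}. To study the
maximum of a random walk, they stop the walk when it first crosses a level, and
use Chebyshev's inequality to show that it has moved little by the next point
of a coarse grid. The aim of this paper is to show that their idea is enough to
prove the theorem of \cite{BBN25}. We apply it to one end of the regions at a
time, much as multiparameter maximal inequalities are proved one coordinate at
a time \cite{Wic69}. Our contribution is to formulate it as a lemma on
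enlargements of arbitrary index sets, and to round all regions outwards, so
that the length constraint is never violated. This one lemma takes the place of
the tightness part of Donsker's theorem, of its multiparameter analogue, and of
the lemmas of \cite{BBN25}.

Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:asymptotics}
states the one-dimensional results, which are proved in
Section~\ref{sec:proofs}. Rectangles are treated in Section~\ref{sec:higher}.

\section{Setting and notation} \label{sec:setting}

\subsection{Regions and standardized errors}

We observe $Y_i=\mu_i+\epsilon_i$ for $i\in\ints{1,n}=\{1,\dots,n\}$. The
$\mu_i$ are unknown real numbers. Throughout, the errors $\epsilon_i$ are
i.i.d.\ and centered, with variance $\sigma^2\in(0,\infty)$. For a non-empty
set $I$ of indices, let $\mu_I$ and $\widehat\mu_I$ be the averages over $I$ of
the $\mu_i$ and of the $Y_i$, and put
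\[
  D_I=\frac{\sqrt{|I|}\,(\widehat\mu_I-\mu_I)}{\sigma}
     =\frac{1}{\sigma\sqrt{|I|}}\sum_{i\in I}\epsilon_i .
\]

\subsection{Permitted regions}

Fix $\delta\in(0,1]$. The set $\cM_{n,\delta}$ of permitted regions consists of
the intervals $\ints{a+1,b}\subset\ints{1,n}$ with $b-a\ge\delta n$. The
statistic of interest is
\[
  T_n=\max_{I\in\cM_{n,\delta}}|D_I| .
\]
To describe its limit, let $B$ be a standard Brownian motion on $[0,1]$, let
$E_\delta=\{(s,t)\in[0,1]^2: t-s\ge\delta\}$, and set
\[
  Z(s,t)=\frac{B_t-B_s}{\sqrt{t-s}},\qquad
  G=\sup_{(s,t)\in E_\delta}|Z(s,t)| .
\]
The variable $G$ is written $G_\delta(B)$ in \cite{BBN25}.

\section{Asymptotics} \label{sec:asymptotics}

Our tool says that a large standardized error is likely to survive a small
enlargement of the regions, provided that the added indices have not been
examined before. For $\eta\in(0,1)$ and $x\in\R$, write
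\[
  \varphi_\eta(x)=(1-\eta)x-\eta .
\]

\begin{lem}[Enlargement] \label{lem:enlarge}
  Let $\eta\in(0,1)$, and let $I_k\subset J_k$, $1\le k\le p$, be finite
  non-empty sets of indices such that, for every $k$,
  \begin{enumerate}[(i),nosep]
    \item $|J_k\setminus I_k|\le\eta^3|J_k|$,
    \item $J_k\setminus I_k$ is disjoint from $I_1\cup\dots\cup I_k$.
  \end{enumerate}
  Then, for every $x\in\R$,
  \[
    \Pr\Big(\max_k|D_{I_k}|>x\Big)
    \le\Pr\Big(\max_k|D_{J_k}|>\varphi_\eta(x)\Big)+\eta .
  \]
\end{lem}

The next three statements are Theorem~1, Theorem~2 and Corollary~1 of
\cite{BBN25}.

\begin{thm}[Asymptotic distribution] \label{thm:main}
  For every $\delta\in(0,1]$, $T_n$ converges in distribution to $G$ as
  $n\to\infty$.
\end{thm}

\begin{thm}[Simultaneous confidence intervals] \label{thm:CI}
  Let $\alpha\in(0,1)$, and let $K$ satisfy $\Pr(G>K)=\alpha$. Given an
  estimator $\widehat\sigma$ of $\sigma$, set
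  \[
    \CI_I=\Big[\widehat\mu_I\pm K\,\widehat\sigma/\sqrt{|I|}\Big],\qquad
    \alpha_n=\Pr\big(\exists I\in\cM_{n,\delta}:\mu_I\notin\CI_I\big).
  \]
  If $\Pr(\widehat\sigma<\sigma-c)\to0$ for every $c>0$, then
  $\limsup_n\alpha_n\le\alpha$. If $\widehat\sigma\to\sigma$ in probability, in
  particular if $\widehat\sigma=\sigma$, then $\alpha_n\to\alpha$.
\end{thm}

\begin{corol}[Selected regions] \label{cor:selected}
  Under either hypothesis on $\widehat\sigma$, any family
  $\widehat M\subset\cM_{n,\delta}$ selected from the data satisfies
  \[
    \limsup_{n\to\infty}\Pr\big(\exists I\in\widehat M:\mu_I\notin\CI_I\big)
    \le\alpha .
  \]
\end{corol}

\begin{rem}
  Lemma~1 of \cite{BBN25}, which we do not use, identifies $T_n$ with the
  supremum of $|w_t-w_s|/\sqrt{t-s}$ over $t-s\ge\lceil\delta n\rceil/n$, where
  $w_t=(\sigma\sqrt n)^{-1}\sum_{i\le nt}\epsilon_i$. This identity is only
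  approximate. For $n=2$, $\delta=1/2$ and $\epsilon_1=\epsilon_2=\sigma$, we
  have $T_2=\sqrt2$, whereas $t=1$ and $s\uparrow1/2$ give the value $2$. The
  conclusions of \cite{BBN25} are not affected: each such increment contains
  between $\lceil\delta n\rceil$ and $n(t-s)+1$ terms, so the supremum lies
  between $T_n$ and $(1+1/\lceil\delta n\rceil)^{1/2}\,T_n$.
\end{rem}

\section{Proofs} \label{sec:proofs}

We write $\Longrightarrow$ for convergence in distribution. We rely on the
classical central limit theorem,
$(\epsilon_1+\dots+\epsilon_n)/(\sigma\sqrt n)\Longrightarrow\cN(0,1)$, and on
the elementary rules for convergence in distribution of random vectors
(Slutsky's lemma, continuous mapping and the portmanteau inequalities).

\begin{proof}[Proof of Lemma~\ref{lem:enlarge}]
  Let $A_k$ be the event that $k$ is the first index with $|D_{I_k}|>x$. Write
  \[
    D_{J_k}=\sqrt{|I_k|/|J_k|}\;D_{I_k}+U_k,\qquad
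    U_k=\frac{1}{\sigma\sqrt{|J_k|}}\sum_{i\in J_k\setminus I_k}\epsilon_i .
  \]
  By (i), the coefficient of $D_{I_k}$ is at least $1-\eta$. So on $A_k$ we
  have $|D_{J_k}|>\varphi_\eta(x)$, unless $|U_k|>\eta$. The variable $U_k$ is
  centered, has variance at most $\eta^3$ by (i), and is independent of $A_k$
  by (ii). Since the $A_k$ are disjoint, Chebyshev's inequality gives
  \[
    \sum_k\Pr\big(A_k\cap\{|U_k|>\eta\}\big)\le\eta\sum_k\Pr(A_k)\le\eta .
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{Finitely many regions.} Rounding $(s,t)\in E_\delta$ outwards gives a
  permitted region $I_n(s,t)=\ints{\lfloor ns\rfloor+1,\lceil nt\rceil}$. For
  every finite non-empty $F\subset E_\delta$,
  \begin{equation} \label{eq:finite}
    T_n(F):=\max_{(s,t)\in F}|D_{I_n(s,t)}|
    \;\Longrightarrow\;
    G(F):=\max_{(s,t)\in F}|Z(s,t)| .
  \end{equation}
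  Indeed, cut $(0,1]$ at the endpoints occurring in $F$. The sums
  $(\sigma\sqrt n)^{-1}\sum_{i/n\in C}\epsilon_i$ over the pieces $C$ are
  independent, so by the central limit theorem they converge jointly to the
  increments of $B$ over these pieces. This gives \eqref{eq:finite}, because
  $I_n(s,t)$ differs from $\{i:s<i/n\le t\}$ by at most one index and
  $|I_n(s,t)|/n\to t-s$.

  \smallskip
  \emph{Lower bound.} Fix $x$ with $\Pr(G=x)=0$. As $T_n\ge T_n(F)$, we have
  $\liminf_n\Pr(T_n>x)\ge\Pr(G(F)>x)$. Let $F$ increase to a countable dense
  subset of $E_\delta$. Since $Z$ is continuous, $G(F)$ increases to $G$, and so
  \[
    \liminf_{n\to\infty}\Pr(T_n>x)\ge\Pr(G>x).
  \]

  \emph{Upper bound.} Fix $\eta\in(0,1)$ and an integer $m\ge2/(\delta\eta^3)$.
  Let $F$ be the set of points of $E_\delta$ whose coordinates are multiples of
  $1/m$, and let $n\ge m$. Given a permitted region $\ints{a+1,b}$, round $a/n$
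  down and $b/n$ up to multiples $s$ and $t$ of $1/m$. Then $(s,t)\in F$, and
  $I_n(s,t)=\ints{a'+1,b'}$ with $a'\le a$ and $b'\ge b$. Each end has moved by
  at most $n/m+1\le\eta^3\delta n$, which ensures (i) in the following two
  applications of Lemma~\ref{lem:enlarge}.
  \begin{enumerate}[nosep]
    \item List the permitted regions $\ints{a+1,b}$ by non-decreasing $b$, and
      enlarge them to $\ints{a+1,b'}$.
    \item List the resulting regions $\ints{a+1,b'}$ by non-increasing $a$, and
      enlarge them to $\ints{a'+1,b'}$.
  \end{enumerate}
  The added indices lie to the right of all regions listed so far in the first
  case, and to their left in the second, so (ii) holds too. With
  $x_\eta=\varphi_\eta(\varphi_\eta(x))$, we obtain
  \begin{equation} \label{eq:grid}
    \Pr(T_n>x)\le\Pr\big(T_n(F)>x_\eta\big)+2\eta .
  \end{equation}
  By \eqref{eq:finite} and $G(F)\le G$,
  \[
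    \limsup_{n\to\infty}\Pr(T_n>x)\le\Pr(G\ge x_\eta)+2\eta .
  \]
  As $\eta\to0$ we have $x_\eta\to x$, and the right-hand side tends to
  $\Pr(G>x)$.
\end{proof}

\begin{rem} \label{rem:why}
  This argument needs less than a proof of Donsker's theorem. There, the
  oscillation of the normalized partial sums must be small on all $m$ blocks of
  the grid at once. Second moments bound the probability of an oscillation
  larger than $\eta$ by about $1/(m\eta^2)$ per block, which is useless once
  summed over the blocks, so a finer estimate is required. Here only the block
  next to the first exceedance matters, and the sum over blocks becomes an
  average. In fact \eqref{eq:grid} holds with the same $m$ for all noise
  distributions. It remains true for errors equal to $\pm\sqrt n$ with
  probability $1/(2n)$ each and to $0$ otherwise, whose normalized partial sums
  have jumps of size one.
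\end{rem}

To pass to confidence intervals we need the law of $G$ to be continuous, a
property that is used implicitly in \cite{BBN25}. It is an instance of general
results on Gaussian suprema \cite{Tsi75}. The standard device of varying a
single Gaussian coordinate proves it directly.

\begin{lem} \label{lem:atoms}
  For every $x\in\R$, $\Pr(G=x)=0$.
\end{lem}

\begin{proof}
  Write $Z(s,t)=Z^\circ(s,t)+\sqrt{t-s}\,B_1$. The process $Z^\circ$ and the
  variable $B_1$ are jointly Gaussian and uncorrelated, hence independent.
  Given $Z^\circ$, both $\sup_{E_\delta}Z$ and $\inf_{E_\delta}Z$ are strictly
  increasing functions of $B_1$, because $\sqrt{t-s}\ge\sqrt\delta$. So neither
  has an atom. Finally, $G=x$ requires $\sup Z=x$ or $\inf Z=-x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CI}]
  By Lemma~\ref{lem:atoms}, $K$ exists and is positive. We have
  $\alpha_n=\Pr(T_n>K\widehat\sigma/\sigma)$, so for $c\in(0,1)$,
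  \begin{align*}
    \alpha_n&\le\Pr\big(T_n>(1-c)K\big)+\Pr\big(\widehat\sigma<(1-c)\sigma\big),\\
    \alpha_n&\ge\Pr\big(T_n>(1+c)K\big)-\Pr\big(\widehat\sigma>(1+c)\sigma\big).
  \end{align*}
  Let $n\to\infty$ and then $c\to0$, using Theorem~\ref{thm:main} and
  Lemma~\ref{lem:atoms}. The first line gives the first claim, and the two
  lines together give the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selected}]
  The probability in question is at most $\alpha_n$.
\end{proof}

\section{Extension to higher dimensions} \label{sec:higher}

The observations and their i.i.d.\ errors are now indexed by
$\prod_{j=1}^d\ints{1,n_j}$. We write $\bn=(n_1,\dots,n_d)$ and
$N=n_1\cdots n_d$. Neither the definition of $D_I$ nor Lemma~\ref{lem:enlarge}
refers to the structure of the index set, so both remain available.

\subsection{Families of rectangular regions}

Let $\cE$ be a non-empty family of rectangles
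$R=\prod_j(s_j,t_j]\subset(0,1]^d$ such that
\begin{enumerate}[(a),nosep]
  \item for some $v>0$, every $R\in\cE$ has $\vol(R)\ge v$,
  \item every such rectangle that contains a member of $\cE$ belongs to $\cE$.
\end{enumerate}
The families of \cite[Section~7]{BBN25}, given by $t_j-s_j\ge\delta$ or by
$t_j-s_j\ge\gamma_j$ for all $j$, with $\delta,\gamma_j\in(0,1]$, have both
properties. So does the family given by $\vol(R)\ge\delta$. We call the region
$\prod_j\ints{a_j+1,b_j}$ permitted if $\prod_j(a_j/n_j,b_j/n_j]\in\cE$, and we
let $T_\bn$ be the maximum of $|D_I|$ over the permitted regions.

Let $W$ be a Brownian sheet on $[0,1]^d$, that is, a continuous centered
Gaussian process with covariance $\prod_j\min(s_j,t_j)$. Its rectangular
increments
\[
  W(R)=\sum_{\mathbf h\in\{0,1\}^d}(-1)^{d-\sum_jh_j}\,
  W_{(s_j+h_j(t_j-s_j))_{1\le j\le d}}
\]
are additive in $R$ and satisfy $\cov(W(R),W(R'))=\vol(R\cap R')$. Put
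\[
  Z(R)=\frac{W(R)}{\sqrt{\vol(R)}},\qquad G_\cE=\sup_{R\in\cE}|Z(R)| .
\]

\subsection{Asymptotics for rectangles}

The following statement contains Theorem~5 of \cite{BBN25}.

\begin{thm} \label{thm:multi}
  Under (a) and (b), $T_\bn\Longrightarrow G_\cE$ as $\min_jn_j\to\infty$.
  Moreover, Theorem~\ref{thm:CI} and Corollary~\ref{cor:selected} hold for the
  permitted rectangular regions, with $G_\cE$ in place of $G$.
\end{thm}

\begin{proof}
  \emph{Finitely many regions.} For $R\in\cE$, the region
  $I_\bn(R)=\prod_j\ints{\lfloor n_js_j\rfloor+1,\lceil n_jt_j\rceil}$ is
  permitted, by (b). Given a finite non-empty $F\subset\cE$, cut $(0,1]^d$ into
  rectangular cells along the hyperplanes that carry the faces of the members
  of $F$. For a rectangle $C$, let $C_\bn=\{\mathbf i:(i_j/n_j)_j\in C\}$, so
  that $|C_\bn|/N\to\vol(C)$. The sums
  $(\sigma\sqrt N)^{-1}\sum_{\mathbf i\in C_\bn}\epsilon_{\mathbf i}$ over the
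  cells $C$ are independent, and converge jointly to the $W(C)$ by the central
  limit theorem. The sets $I_\bn(R)$ and $R_\bn$ differ by at most
  $\sum_jN/n_j$ indices, whose contribution to the normalized sum has variance
  at most $\sum_j1/n_j\to0$. Therefore
  \begin{equation} \label{eq:finite-d}
    T_\bn(F):=\max_{R\in F}|D_{I_\bn(R)}|\;\Longrightarrow\;\max_{R\in F}|Z(R)| .
  \end{equation}

  \emph{Lower bound.} Fix $x$ with $\Pr(G_\cE=x)=0$. View $\cE$ as a subset of
  $\R^{2d}$, on which $Z$ is continuous. Using $T_\bn\ge T_\bn(F)$ and
  \eqref{eq:finite-d}, and letting $F$ increase to a countable dense subset of
  $\cE$, we get $\liminf\Pr(T_\bn>x)\ge\Pr(G_\cE>x)$.

  \smallskip
  \emph{Upper bound.} Fix $\eta\in(0,1)$ and an integer $m\ge2/(v\eta^3)$. Let
  $F$ consist of the members of $\cE$ for which all $s_j$ and $t_j$ are
  multiples of $1/m$, and let $\min_jn_j\ge m$. Given a permitted region
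  $\prod_j\ints{a_j+1,b_j}$, round each $a_j/n_j$ down and each $b_j/n_j$ up to
  a multiple of $1/m$. By (b), this defines a rectangle $R\in F$. We enlarge
  the region to $I_\bn(R)$ in $2d$ stages, each of which moves the same face of
  all the regions.

  Moving a face in direction $j$ adds at most
  $(n_j/m+1)N/n_j\le2N/m\le\eta^3vN$ indices to a region of size at least $vN$,
  so (i) holds. To ensure (ii), list the current regions by non-decreasing
  $b_j$ when the upper face moves, and by non-increasing $a_j$ when the lower
  face moves. The $j$-th coordinate then separates the added indices from all
  regions listed so far. Thus, if $x_\eta$ is the image of $x$ under $2d$
  iterations of $\varphi_\eta$, Lemma~\ref{lem:enlarge} gives
  \[
    \Pr(T_\bn>x)\le\Pr\big(T_\bn(F)>x_\eta\big)+2d\eta .
  \]
  By \eqref{eq:finite-d}, $\limsup\Pr(T_\bn>x)\le\Pr(G_\cE\ge x_\eta)+2d\eta$,
  and this bound tends to $\Pr(G_\cE>x)$ as $\eta\to0$.

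  \smallskip
  \emph{Confidence intervals.} Let $V=W((0,1]^d)$. The process
  $Z(R)-\sqrt{\vol(R)}\,V$ is uncorrelated with $V$, hence independent of it,
  and $\sqrt{\vol(R)}\ge\sqrt v$. As in Lemma~\ref{lem:atoms}, $G_\cE$ has no
  atom. The proofs of Theorem~\ref{thm:CI} and Corollary~\ref{cor:selected} now
  apply word for word.
\end{proof}

\section{Conclusion}

The limit theorems and coverage guarantees of \cite{BBN25} follow, in every
dimension, from the central limit theorem and one use of Chebyshev's inequality
for each face of a region. Only two features of the permitted rectangles play a
role: they are large, and they remain permitted when enlarged.

The proof does use the independence of the errors, and the possibility of
ordering the regions along each face. For dependent errors, or for regions with
curved boundaries, an invariance principle may remain the more convenient tool.

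\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
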